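# Min-Max Dissatisfaction with $d$ Independent Set Modules: $\Theta(d^2\log d)$ Bundle Types and a Nearly Tight Reduction from 3-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $n$ indivisible items to agents who share one acyclic preference graph, with the aim of minimizing the largest dissatisfaction. Chiarelli et al. showed that this problem is fixed parameter tractable in the number $d$ of independent set modules of the graph. Their algorithm is doubly exponential in $d$, and we ask how far it can be improved.

Call the set of modules met by a bundle its type. We show that some optimal allocation uses only $O(d^2\log d)$ types, and we construct graphs on which every optimal allocation uses $\Omega(d^2\log d)$ types. The upper bound leads to an algorithm with running time $2^{O(d^2\log d)}n^{O(1)}$.

Our main result reduces 3-SAT with $N$ clauses, in time $2^{O(N^{0.9})}$, to instances with $d^2\log d=O(N\,2^{\log^*N})$. Hence no algorithm runs in time $2^{O(d^{2-\varepsilon})}n^{O(1)}$ for a fixed $\varepsilon>0$, unless 3-SAT can be solved in time $2^{O(N^{1-\eta})}$ for some $\eta>0$. Both lower bounds hold for graphs of height two, with the number of agents being part of the input.

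## 1 Introduction

Allocation problems often involve many items but few kinds of items. In that situation one hopes for algorithms that are exponential only in the number of kinds. Such algorithms usually rest on integer programs with one variable for each kind of bundle, and this tends to make them doubly exponential. For some problems there is evidence that this is necessary: 3-SAT reduces to high-multiplicity bin packing with only logarithmically many item sizes [11] (see also [14]).

We consider this issue in the model of Chiarelli et al. [4, 5, 6]. The items are the vertices of a directed acyclic graph, whose arcs express preferences shared by all agents. An agent is dissatisfied with an item if it receives neither that item nor a preferred one. The problem CG Min-Max Dissatisfaction asks for an allocation in which the largest number of such items, over all agents, is as small as possible. It is NP-hard already for three agents [5].

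Two items are of the same kind if they have the same in-neighbors and the same out-neighbors. The resulting classes are the maximal *independent set modules*, and their number $d$ is a directed analogue of neighborhood diversity [15]. By [5, Theorem 11], the problem is fixed parameter tractable in $d$ for any number of agents. That algorithm guesses which of the up to $2^d$ bundle types occur and solves an integer program for each guess. We know of no earlier improvement of its doubly exponential running time, and of no earlier lower bound with a superlinear exponent.

### 1.1 Our contribution

In Section 3 we prove that $O(d^2\log d)$ bundle types always suffice. We also find an optimal allocation in time $2^{O(d^2\log d)}(\log n)^{O(1)}$ plus linear time. In Section 4 we construct graphs of height two that require $\Omega(d^2\log d)$ types. This determines, up to a constant factor and without any hypothesis, the worst-case size of the family that the algorithm of [5] has to guess.

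In Section 5 we encode a 3-SAT formula with $N$ clauses in a graph of height two with $2^{O(N^{0.9})}$ items and
$$d=O\Big(\sqrt{N\,2^{\log^*N}/\log N}\Big)$$
modules. On these instances our algorithm decides satisfiability in time $2^{O(N2^{\log^*N})}$. Saving a power of $d$ in its exponent would therefore save a power of $N$ for 3-SAT. Saving a power of $\log d$ would save the same power of $\log N$, up to the factor $2^{\log^*N}$.

Results of this kind are usually stated under the Exponential Time Hypothesis (ETH) [9]. However, a recent preprint [18] announces a $2^{O(N/\sqrt{\log N})}$ algorithm for formulas of size $O(N)$, which would refute the ETH. We rely on neither the ETH nor that preprint, and state our result as an unconditional reduction. The assumption that excludes the exponent $d^{2-\varepsilon}$ is consistent with [18]. Moreover, already a $2^{O(d^2)}n^{O(1)}$ algorithm would improve on the bound announced there.

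Several ingredients come from earlier work. The counting argument in Section 3 refines the support bounds of Eisenbrand and Shmonin [7] and Aliev et al. [1]. The gadget in Section 4 is a variant of Lindström's detecting matrices [16], in the Fourier form used by Bshouty [3]. Knop, Pilipczuk, and Wrochna [13] used detecting matrices to show that, under the ETH, integer programs with $m$ constraints and a $0/1$ matrix cannot be solved in time $2^{o(m\log m)}$. The reductions in [11, 13] are the closest to ours.

The present model adds two difficulties. All numbers are encoded in unary. Also, an item can be made valuable only by placing other items below it, and these can themselves be allocated to compensate for errors.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\mathbb N=\{0,1,\dots\}$. Logarithms are binary, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value of at most $1$.

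Let $G=(V,A)$ be a directed acyclic graph with $n$ vertices, called items. It has *height two* if it has no directed path with two arcs. The set of vertices reachable from $v$, including $v$, is $\mathrm{succ}[v]$. The *value* of $v$ is $|\mathrm{succ}[v]|$.

An *allocation* gives pairwise disjoint sets of items, called *bundles*, to $k$ agents. An agent with bundle $B$ has *satisfaction* $|\bigcup_{v\in B}\mathrm{succ}[v]|$. Its *dissatisfaction* is $n$ minus this number.

> **CG Min-Max Dissatisfaction**
>
> **Input:** A directed acyclic graph $G$ and integers $k$ and $\delta$.
>
> **Question:** Does some allocation to $k$ agents leave each of them with dissatisfaction at most $\delta$?

We work with the target $s=n-\delta$, and say that an allocation *reaches* $s$ if every agent has satisfaction at least $s$. The case $k>n$ is trivial, so we assume $k\le n$.

From now on, a *module* is a maximal set of vertices with the same in-neighbors and the same out-neighbors. The $d$ modules form the smallest partition of $V$ into independent set modules, and they can be found in linear time [5, Section 5]. The *type* of a bundle is the set of modules that it meets.

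The satisfaction from a bundle is at most its total value, with equality exactly when the sets $\mathrm{succ}[v]$ of its items are pairwise disjoint. This gives the following fact, which also underlies [5, Theorem 5].

**Observation 1.** *Suppose that the values of all items sum to $ks$. Then no allocation reaches $s+1$. An allocation reaches $s$ if and only if all items are allocated, every bundle has total value $s$, and the sets $\mathrm{succ}[v]$ are pairwise disjoint within every bundle.*

We will use Kannan's theorem [12]: a feasible point of an integer linear program with $p$ variables can be found, if one exists, in time $p^{O(p)}$ times a polynomial in the encoding length.

## 3 A single-exponential algorithm

Fix a target $s\ge1$. Discarding an item that is reachable from another item of the same bundle changes no satisfaction. We may therefore assume that all bundles are nonempty antichains.

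Distinct items of one module are incomparable, and reachability between items of different modules depends only on the modules. Thus the possible types are the nonempty sets of modules whose union is an antichain. As in [5], we call them *assignable*.

For an assignable set $S$, let $D_S$ be the number of items outside $\bigcup S$ that are reachable from $\bigcup S$. A bundle $B$ of type $S$ gives satisfaction $D_S+|B|$. It thus needs one item from each module of $S$, and
$$e_S=\max\{0,\ s-D_S-|S|\}$$
*extra* items from arbitrary modules of $S$.

For a module $I$, let $\mathcal A_I$ be the family of assignable sets containing $I$. A vector $x\in\mathbb N^{\mathcal A_I}$ describes a group with $x_S$ agents of type $S$, all of whom take their extra items from $I$. Define
$$\mathrm{prof}(x)=\sum_S x_S\mathbf 1_S\in\mathbb N^d,\qquad \mathrm{cost}(x)=\sum_S e_Sx_S .$$
Coordinate $I$ of the profile $\mathrm{prof}(x)$ is the number of agents in the group. Call $x$ *minimal* if it has the least cost among the vectors in $\mathbb N^{\mathcal A_I}$ with its profile, with ties broken lexicographically.

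**Lemma 2.** *Let $x$ be minimal. Then every integer vector $x'$ with $0\le x'\le x$ is minimal. Moreover, $x$ has at most $\min\{4d^2,\ d\log(4d^2+1)\}$ nonzero entries, and at most $4d$ entries that are at least $d$.*

*Proof.* If a vector $x''$ with the same profile were better than $x'$, then $x-x'+x''$ would be better than $x$. So all vectors below $x$ are minimal, and in particular they have distinct profiles.

Let $x$ have $t$ nonzero entries. Counting the $0/1$ vectors below $x$ gives $2^t\le(t+1)^d$. Since $\log(t+1)\le2\sqrt t$, we get $t\le4d^2$, and hence also $t\le d\log(4d^2+1)$.

Suppose that $h$ entries are at least $d$. Counting the vectors with entries in $\{0,\dots,d\}$ supported on these positions gives $(d+1)^h\le(4d^3+1)^d\le(d+1)^{4d}$. ∎

**Theorem 3.** *For any number of agents, some optimal allocation uses $O(d^2\log d)$ bundle types. An optimal allocation can be computed in time $2^{O(d^2\log d)}(\log n)^{O(1)}+O(|V|+|A|)$.*

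*Proof.* Take an allocation reaching $s$ in which every bundle has an assignable type $S$ and exactly $|S|+e_S$ items. Let $y_{S,I}$ count the extra items that agents of type $S$ take from $I$.

The pairs with $y_{S,I}>0$ form a bipartite graph between types and modules. Alternately increasing and decreasing $y$ along a cycle preserves all row and column sums. We may therefore assume that this graph is a forest. Then the set $\mathcal S$ of types of degree at least two satisfies $2|\mathcal S|\le|\mathcal S|+d-1$, so $|\mathcal S|<d$. Every other type takes all its extra items, if any, from one of its modules.

Hence $s$ can be reached if and only if, for some family $\mathcal S$ of fewer than $d$ assignable sets, the following system has a solution. Its unknowns are vectors $x^I\in\mathbb N^{\mathcal A_I}$, and numbers $x_S,y_{S,I}\in\mathbb N$ for $I\in S\in\mathcal S$.
$$
\begin{aligned}
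\sum_{S\in\mathcal S}x_S+\sum_I\mathrm{prof}(x^I)_I&=k,\\
\sum_{I\in S}y_{S,I}&=e_Sx_S&&\text{for }S\in\mathcal S,\\
\sum_{S\in\mathcal S:\,I\in S}(x_S+y_{S,I})+\sum_{I'}\mathrm{prof}(x^{I'})_I+\mathrm{cost}(x^I)&\le|I|&&\text{for every module }I.
\end{aligned}
$$
Replacing each $x^I$ by the minimal vector with the same profile preserves feasibility. Lemma 2 now gives the bound on the number of types.

For the algorithm, consider the truncation $\bar x^I=\min\{x^I,d\}$, taken entrywise. By Lemma 2 it is minimal, its profile lies in $\{0,\dots,4d^3\}^d$, and at most $4d$ of its entries equal $d$. A minimal vector is determined by its profile, so there are only $2^{O(d\log d)}$ candidates for $\bar x^I$. Every nonzero minimal vector is a minimal vector plus a unit vector. The candidates can thus be listed by dynamic programming over profiles in time $2^{O(d\log d)}(\log n)^{O(1)}$.

We try all $2^{O(d^2\log d)}$ choices of $\mathcal S$ and of the $d$ truncations. If an entry of $\bar x^I$ is less than $d$, it fixes the corresponding entry of $x^I$. The other entries become variables with lower bound $d$. This leaves $O(d^2)$ variables, so Kannan's theorem solves the system in time $2^{O(d^2\log d)}(\log n)^{O(1)}$. Binary search over $s$ completes the algorithm. ∎

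## 4 Preference graphs that require many bundle types

Both lower bounds use the following auxiliary problem.

> **Team Packing**
>
> **Input:** $m\ge1$ teams with $K$ members each; a set $\mathcal J$ of goods with supplies $n_j\ge1$, some of the goods being *mandatory*; a family $\mathcal C$ of *conflict sets*, each consisting of goods and teams; an integer matrix $E$ with columns indexed by $\mathcal J$; integer vectors $f^1,\dots,f^m$.
>
> **Question:** Can every member be given a subset of $\mathcal J$ so that the following conditions hold? Here $x^i_j$ is the number of members of team $i$ who hold good $j$.
>
> 1. The goods of a member, together with its team, include at most one element of each conflict set.
> 2. $Ex^i=f^i$ for every team $i$.
> 3. $\sum_ix^i_j\le n_j$ for every good $j$, with equality if $j$ is mandatory.

Note that all teams share the matrix $E$. The *size* of an instance is $\sigma=m+|\mathcal J|+|\mathcal C|$. For an equation $e$, put $\Delta_e=1+\sum_j|E_{ej}|n_j+\sum_i|f^i_e|$, and call $\log\Delta_e$ the *length* of $e$. The *length* of the instance is
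$$\Lambda=\log\Big(\sigma K\sum_jn_j\Big)+\sum_e\log\Delta_e .$$

**Lemma 4.** *Given an instance of Team Packing, one can construct in time $2^{O(\Lambda)}$ a graph of height two with $O(\sigma)$ modules, together with integers $k$ and $s$, such that:*

1. *No allocation reaches $s+1$, and some allocation reaches $s$ if and only if the instance has a solution.*
2. *Every allocation reaching $s$ induces a solution in which the members are distinct agents. Members that differ in their team or in their goods have bundles of different types.*

*Proof.* **Replacing the equations by prices.** Number the equations, and put $\rho_e=\prod_{e'<e}\Delta_{e'}$ and $\rho=2\prod_e\Delta_e$. For each $j\in\mathcal J$ add a good $\bar j$ with supply $mK$ and no conflicts. Define prices and budgets by
$$p_j=\rho+\sum_e\rho_eE_{ej},\qquad p_{\bar j}=\rho,\qquad B_i=\rho K|\mathcal J|+\sum_e\rho_ef^i_e .$$
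All prices are positive, because $\sum_e\rho_e(\Delta_e-1)<\rho$.

If team $i$ satisfies its equations, it can meet its budget exactly by taking $K-x^i_j$ copies of each $\bar j$. Conversely, suppose that it meets its budget exactly without exceeding any supply. The errors $\epsilon_e=(Ex^i-f^i)_e$ satisfy $|\epsilon_e|<\Delta_e$. The sum $\sum_e\rho_e\epsilon_e$ is a multiple of $\rho$ of absolute value less than $\rho$, so it is zero. Reducing modulo $\Delta_1$ gives $\epsilon_1=0$. Dividing by $\Delta_1$ and repeating shows that all errors vanish.

Add a team $0$ with as many members as there are copies of goods, so that it can absorb any leftovers with one copy per member. Add a conflict set $\{\text{team }0,\ j\}$ for each mandatory $j$. Give team $0$ the budget that makes the sum of all budgets equal to the total price of the supply. Finally, multiply all prices and budgets by $|\mathcal C|+3$, where $\mathcal C$ now denotes the enlarged family.

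The task has become to hand out all copies, at most one of each good per member, so that condition 1 holds and every team meets its budget exactly. From here on, $j$ ranges over all goods, and $K_i$ is the number of members of team $i\in\{0,\dots,m\}$.

**The graph.** The sources are a set $Y_j$ of $n_j$ items for each good $j$, a set $T_i$ of $K_i$ *tags* for each team $i$, two *red tags*, and two *blue tags*. Let $k$ be the total number of tags, and put $P=1+\sum_jp_j+\sum_i|B_i|$. We add sinks and arcs in six steps.

1. For each team $i$, add a set $X_i$ of $K_iP-B_i\ge1$ uncolored sinks, with arcs from all tags outside $T_i$. Put $X=\sum_i|X_i|$ and $a=1+X+|\mathcal C|$.
2. For each conflict set, add one red sink, with arcs from all sets $Y_j$ and $T_i$ that it names.
3. For each $j$, add one blue sink and enough red sinks, all with arcs from $Y_j$, to give the items of $Y_j$ value $p_j$. At least one red sink is needed, as $p_j\ge|\mathcal C|+3$.
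4. For each $i$, add enough red sinks with arcs from $T_i$ to bring the value of its tags to $a$. Again, at least one is needed.
5. Let $z$ be the number of colored sinks so far. Put $H=a+P+z$ and $s=1+X+3H$. Add $4H-z$ sinks, colored so that there are exactly $2H$ sinks of each color in total. Give $s-P-a$ of the new sinks arcs from all sets $T_i$. This is possible because $1\le s-P-a\le3H\le4H-z$.
6. Add arcs from the red tags to all blue sinks, and from the blue tags to all red sinks.

The graph has height two, $O(\sigma)$ modules, and $2^{O(\Lambda)}$ vertices. Team tags have value $s-P$, and colored tags have value $s-H$. The total value is therefore
$$\sum_iK_i(s-P)+\sum_jp_jn_j+\sum_i(K_iP-B_i)+4(s-H)+4H=ks,$$
so Observation 1 applies.

**Correctness.** Given a solution, let each member of team $i$ be an agent. It receives a tag from $T_i$, one item of $Y_j$ for each of its goods $j$, and enough items of $X_i$ to bring its total value to $s$. This is possible, and uses $X_i$ exactly, because the member's goods cost less than $P$ and the team's goods cost $B_i$. Each of the four remaining agents receives a colored tag and $H$ sinks of the same color. By Observation 1, this allocation reaches $s$.

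Conversely, let an allocation reach $s$, so that it has the properties in Observation 1. Any two tags have a common successor, by steps 1 and 5. Hence every agent holds exactly one tag.

The holder of a red tag can hold no blue or uncolored sink. It also holds no item of any $Y_j$, since such an item has a blue successor. So it holds exactly $H$ red sinks, and the two holders of red tags use up all red sinks. The same is true for blue.

The items of $X_i$ can go only to holders of tags from $T_i$. These agents therefore hold items of $\bigcup_jY_j$ of total value $K_iP-|X_i|=B_i$. By step 3 no agent holds two items of one set $Y_j$, and by step 2 all conflict sets are respected. We have obtained a solution.

Finally, steps 3 and 4 ensure that the sets $Y_j$ and $T_i$ are distinct modules. This proves the claim about types. ∎

The equations of a team are linear. The next gadget lets it choose $q$ numbers, each with $\Theta(\log q)$ bits, from an arbitrary set, using only $O(q)$ goods.

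**Lemma 5.** *Let $q$ be a sufficiently large power of two, let $D$ be a set of nonnegative integers less than $q^{1/6}$, and let $1\le\tau\le q$. Consider $m\le2q$ teams with $K\ge q^2$ members each. There is a gadget with $O(q)$ goods and conflict sets, whose equations have total length $O(\log K+q\log q)$, with the following properties.*

*Its goods include $y_1,\dots,y_q$, a set of $q$ seats, and a set of options, each labeled by an element of $D$. In every team, exactly $\tau$ members hold seat $p$. Each of them holds no other seat and exactly one option, and the team's number of copies of $y_p$ is the sum of their labels. Conversely, every choice of labels can be realized, independently in all teams. The gadget can be built in time polynomial in $q$ and $\log K$.*

*Proof.* Let $t$ be the least multiple of $20$ with $2^{t/4}\ge q^{1/6}$, so that $2^t=O(q^{2/3})$. As $t$ is large, there is a set $\Gamma\subseteq\mathbb F_2^t$ of $2^{t-2}$ vectors whose Hamming weights lie between $t/2$ and $t/2+t/20$.

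A Hamming ball of radius $t/20$ in $\mathbb F_2^{t/2}$ has fewer than $2^{t/4}$ points. Choosing basis vectors greedily, as in the Gilbert–Varshamov bound, thus gives a linear code of length $t/2$, dimension $t/4$, and minimum weight greater than $t/20$. For $g\in\Gamma$, let $C_g\subseteq\mathbb F_2^t$ be a copy of this code placed on $t/2$ coordinates in the support of $g$. Adding a nonzero word of $C_g$ to $g$ lowers its weight below $t/2$. Hence
$$(g+C_g)\cap\Gamma=\{g\}.$$

The dual code $C_g^\perp$ has $2^{t/4}$ cosets, each of size $2^{3t/4}$. For $a\in D$, define $F_{g,a}(x)=(-1)^{g\cdot x}$ on $a$ of these cosets, and $F_{g,a}(x)=0$ elsewhere. The character $(-1)^{(g+h)\cdot x}$ sums to zero on every coset unless $g+h\in C_g$. Therefore, for $g,h\in\Gamma$,
$$\sum_{x\in\mathbb F_2^t}F_{g,a}(x)(-1)^{h\cdot x}=\begin{cases}2^{3t/4}a&\text{if }g=h,\\0&\text{otherwise.}\end{cases}\tag{1}$$

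Identify $[q]$ with the pairs $(c,g)\in[q/|\Gamma|]\times\Gamma$. Besides the goods $y_{c,g}$, we use:

- one good called *idle*;
- a seat $(c,g)$ for each such pair;
- an option $(g,a)$ with label $a$, for each $g\in\Gamma$ and $a\in D$;
- a *mark* $(c,x,\epsilon)$ for each $c$, each $x\in\mathbb F_2^t$, and each $\epsilon\in\{-1,0,1\}$.

There are $O(q^{5/6})$ options and $12q$ marks. The supply of idle is $mK$, and all other supplies are $mq^2$. The conflict sets are:

- idle together with all seats;
- idle together with all options;
- each option $(g,a)$ together with all seats $(c,g')$ with $g'\ne g$;
- each mark $(c,x,\epsilon)$ together with idle and all seats $(c',g)$ with $c'\ne c$;
- each mark $(c,x,\epsilon)$ together with all options $(g,a)$ with $F_{g,a}(x)\ne\epsilon$.

The equations require each team to take $K-\tau q$ copies of idle, $\tau$ copies of each seat, $\tau q$ options in total, and $\tau q2^t$ marks in total. Writing the name of a good also for its number of copies, we further require
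$$\sum_{x,\epsilon}\epsilon\,(-1)^{h\cdot x}\,\mathrm{mark}(c,x,\epsilon)=2^{3t/4}y_{c,h}\qquad\text{for all }(c,h).\tag{2}$$
The equation for idle has length $O(\log K)$. Each of the other $O(q)$ equations has length $O(\log q)$.

Exactly $\tau q$ members of a team are not idle. Each of them must hold exactly one seat $(c,g)$ and exactly one option $(g,a)$ with the same $g$. Such a member can hold only the $2^t$ marks $(c,x,F_{g,a}(x))$, and idle members can hold none. The total number of marks forces the member to hold all of these. By (1), equation (2) now says that $y_{c,h}$ is the sum of the labels held with seat $(c,h)$. Conversely, the assignment just described is feasible for every choice of labels. ∎

We can now show that the number of types in Theorem 3 is best possible up to a constant factor.

**Theorem 6.** *For every sufficiently large $d$, there are a preference graph of height two with at most $d$ modules and a number of agents such that every optimal allocation uses $\Omega(d^2\log d)$ bundle types.*

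*Proof.* Apply Lemma 5 with $m=q$, $K=q^2$, $\tau=\lfloor(\log q)/6\rfloor$, and $D=\{1,2,4,\dots,2^{\tau-1}\}$. Add the equations $y_p=2^\tau-1$ for all $p$.

A sum of $\tau$ elements of $D$ equals $2^\tau-1$ if and only if they are pairwise distinct. Indeed, two equal terms could be merged, leaving a sum with fewer than $\tau$ binary ones. So the instance has a solution, and every solution contains $q^2\tau$ distinct triples of a team, a seat, and an option.

Lemma 4 gives a graph with $O(q)$ modules whose optimal allocations are exactly those reaching $s$. Each of them uses at least $q^2\tau$ types. Choose $q$ to be a suitable power of two of order $d$. ∎

## 5 Hardness based on a reduction from 3-SAT

**Theorem 7.** *A 3-SAT formula with $N$ clauses can be transformed deterministically, in time $2^{O(N^{0.9})}$, into an equivalent instance of CG Min-Max Dissatisfaction. The preference graph has height two, $2^{O(N^{0.9})}$ items, and $O\big(\sqrt{N2^{\log^*N}/\log N}\big)$ modules.*

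We will store a truth assignment in a $q\times q$ matrix of numbers with $O(\log q)$ bits, and let one team check each row and each column. The difficulty is that a team computes with whole numbers, while the formula sends different bits of one number to different places. We first show that a linear form can select one bit from each of many numbers.

An *$(r,L)$-selector* consists of a map $\varphi:\{0,1\}^r\to\{0,\dots,2^L-1\}$ and multipliers $\mu_1,\dots,\mu_r\in\{0,\dots,2^L-1\}$ with the following property. For all $x^1,\dots,x^r\in\{0,1\}^r$, the sum
$$Y=\sum_{\alpha=1}^r\mu_\alpha\varphi(x^\alpha)$$
is less than $2^L$ and determines the vector $(x^1[1],\dots,x^r[r])$. We say that $Y$ *decodes* to this vector. The definition implies that $\varphi$ is injective and that $L\ge r$.

The recursion below loses a constant factor per level, much as in Fürer's multiplication algorithm [8].

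**Lemma 8.** *For every $r$, an $(r,L)$-selector with $L=O(r2^{\log^*r})$ can be constructed, together with its decoding table, in time $2^{O(r^2)}$.*

*Proof.* For $r\le16$, let $\varphi(x)$ be the number with binary digits $x$, and take $\mu_\alpha=2^{r(\alpha-1)}$ and $L=r^2$.

For larger $r$, put $r'=\lceil\log r\rceil$ and $g=\lceil r/r'\rceil$. Recursively take an $(r',L')$-selector $(\varphi',\mu')$. We have $g\le2^{r'+1}/r'\le2^{L'+1}/L'$. By Chebyshev's estimates, there are distinct primes $p_1,\dots,p_g$ in $(2^{L'},2^{L'+c}]$, where $c$ is an absolute integer constant. Let $M$ be their product.

Cut $[r]$ into $g$ blocks of $r'$ positions, the last block possibly being shorter. Write $x|_a$ for block $a$ of $x$, padded with zeros. Using the Chinese remainder theorem, choose $0\le\varphi(x)<M$ with
$$\varphi(x)\equiv\varphi'(x|_a)\pmod{p_a}\qquad\text{for all }a .$$
If $\alpha$ is position $e$ of block $a$, choose $0\le\mu_\alpha<M$ congruent to $\mu'_e$ modulo $p_a$ and to $0$ modulo the other primes.

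Modulo $p_a$, only the terms of $Y$ from block $a$ remain. They give the sum of the numbers $\mu'_e\varphi'(x^\alpha|_a)$, which is less than $2^{L'}<p_a$ and hence is determined by $Y$. After adding the known terms $\mu'_e\varphi'(0)$ for any missing positions, the smaller selector recovers $x^\alpha[\alpha]$ for every $\alpha$ in block $a$.

Since $Y<rM^2$, we may take $L=2g(L'+c)+r'$. Using $L'\ge r'$, we obtain
$$\frac Lr\le2\,\frac{L'}{r'}\big(1+O(1/r')\big).$$
The recursion has at most $\log^*r+O(1)$ levels. Its argument at least halves at each level, so the product of the factors $1+O(1/r')$ is bounded. The decoding table is found by trying all $2^{r^2}$ tuples. ∎

We now define the matrix problem. Let $b$ be a power of two, let $\Pi=\{0,\dots,b-1\}^2$, and let $q=b^2$. A *slice* of a matrix $u$ indexed by $\Pi\times\Pi$ is one of its rows or columns. Slice $\lambda$ is a vector $u^\lambda$ indexed by $\Pi$.

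> **Matrix Filling**
>
> **Input:** $b$; integers $1\le U\le W\le q^{1/6}$; a set $D\subseteq\{0,\dots,W-1\}$; for each slice $\lambda$, a $\Pi\times\Pi$ matrix $M^\lambda$ and a vector $c^\lambda$, both with entries in $\{0,\dots,W-1\}$. We require $M^\lambda_{p,p'}=0$ whenever $p$ and $p'$ differ in both coordinates.
>
> **Question:** Is there a matrix $u$ with entries in $\{0,\dots,U-1\}$ such that, for every slice $\lambda$, all entries of $M^\lambda u^\lambda+c^\lambda$ lie in $D$?

**Lemma 9.** *For sufficiently large $N$, a 3-SAT formula with $N$ clauses can be transformed in time $N^{O(\log N)}$ into an equivalent instance of Matrix Filling with $q^2=\Theta(N2^{\log^*N}/\log N)$.*

*Proof.* Put $L=\lfloor(\log N)/1000\rfloor$. Lemma 8 gives an $(r,L)$-selector $(\varphi,\mu)$ with $r=\Theta(\log N/2^{\log^*N})$.

By Tovey's transformation [17], we may assume that every variable occurs at most three times, every clause has at most three literals, and there are $O(N)$ occurrences. Introduce one bit for each occurrence. A *variable constraint* says that the bits of a variable agree, and a *clause constraint* says that the bits of a clause satisfy it. Each bit lies in one constraint of each sort.

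**Channels and cells.** Assign to each bit a *channel* in $[r]$, so that bits in a common constraint have different channels. At most four channels are forbidden for any bit. Always taking a least used admissible channel therefore puts at most $h$ bits in each channel, for a suitable $h=\Theta(N/r)$.

We distribute the variable constraints among *cells*, so that the constraints in one cell use disjoint sets of channels. The *shape* of a constraint consists of its channels and the relation that it imposes on them. There are $O(r^3)$ shapes. Choose a maximal family of remaining shapes with pairwise disjoint channel sets. Fill new cells with one constraint of each chosen shape until some shape is exhausted, and then repeat.

The *pattern* of a cell is its set of shapes. Each round exhausts a shape, so only $O(r^3)$ patterns arise. By maximality, a fixed constraint in the last cell shares a channel with some constraint in every cell. Hence at most $3h$ cells are used. Distribute the clause constraints separately in the same way.

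Let $b$ be the least power of two with $b^4\ge3h$, so that $q^2=\Theta(N/r)$. Embed each of the two collections of cells into $\Omega=\Pi\times\Pi$. Every $\omega\in\Omega$ then has a variable pattern and a clause pattern, either of which may be empty.

For a channel $\alpha$, send the variable cell of each bit in that channel to its clause cell. This is an injective partial map, which we extend to a permutation $\pi_\alpha$ of $\Omega$. The formula is satisfiable if and only if there are vectors $x^0_\omega,x^7_\omega\in\{0,1\}^r$, obeying the variable pattern and the clause pattern of $\omega$ respectively, such that
$$x^7_{\pi_\alpha(\omega)}[\alpha]=x^0_\omega[\alpha]\qquad\text{for all }\alpha,\omega.\tag{3}$$

**Routing.** We use the classical decomposition behind Beneš networks [2]. Every permutation of a finite product $X\times Z$ is a composition of three permutations that change only the $X$-coordinate, the $Z$-coordinate, and the $X$-coordinate, respectively. To see this, join the $Z$-coordinate of each point to that of its image. This gives an $|X|$-regular bipartite multigraph, whose edges can be properly colored with the elements of $X$ by Kőnig's theorem. Move each point to the $X$-coordinate given by its color, then to its final $Z$-coordinate, and then to its image.

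Applying this recursively to the four coordinates of $\Omega$, we write $\pi_\alpha=\pi_{\alpha,7}\circ\dots\circ\pi_{\alpha,1}$. The seven *stages* change only coordinate $1,2,3,4,3,2,1$, respectively. Stages $3,4,5$ act within rows, and the other stages act within columns. Condition (3) is equivalent to the existence of intermediate vectors with
$$x^i_\omega[\alpha]=x^{i-1}_{\pi_{\alpha,i}^{-1}(\omega)}[\alpha]\qquad\text{for all }i\in[7],\ \alpha,\ \omega.\tag{4}$$

**Encoding.** Put $U=2^{8L}$ and $W=U^9$. Then $W^6\le N^{0.432}\le q$ for large $N$. Call a number *well formed* if it equals $\sum_{i=0}^7\varphi(x^i)2^{Li}$ for some vectors $x^0,\dots,x^7$, which are then unique. Define the linear forms
$$Y_{i,\omega}=\sum_\alpha\mu_\alpha\,u_{\pi_{\alpha,i}^{-1}(\omega)} .$$
If all entries of $u$ are well formed, this sum has no carries in base $2^L$, and so $Y_{i,\omega}<U$. Number its base-$2^L$ digits from $0$. Then (4) holds for $i$ and $\omega$ exactly when digit $i-1$ decodes to $x^i_\omega$.

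For a slice $\lambda$ containing $\omega$, let a label $\kappa<U$ encode the two patterns of $\omega$ and whether $\lambda$ is a row or a column. This is possible because only $O(r^6)$ labels are needed. Let $\Sigma$ be the set of stages acting within rows or within columns, accordingly. We define the entry of $M^\lambda u^\lambda+c^\lambda$ at $\omega$ to be
$$u_\omega+\sum_{i\in\Sigma}U^iY_{i,\omega}+U^8\kappa.\tag{5}$$
Its coefficients are less than $W$. It involves only cells of $\lambda$ that differ from $\omega$ in at most one coordinate, as required.

Let $D$ consist of the numbers below $W$ whose base-$U$ digits $(w,Y_1,\dots,Y_7,\kappa)$, lowest first, satisfy the following conditions:

- $w$ is well formed, with vectors $x^0,\dots,x^7$;
- $\kappa$ is a label, and $x^0$ and $x^7$ obey its variable pattern and its clause pattern, respectively;
- for every stage $i$ in the set $\Sigma$ specified by $\kappa$, digit $i-1$ of $Y_i$ decodes to $x^i$.

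A satisfying assignment gives vectors obeying the patterns and (4), and hence a matrix for which all values (5) lie in $D$.

Conversely, suppose that all values (5) lie in $D$. The lowest base-$U$ digit of (5) is always $u_\omega$, so every entry of $u$ is well formed. Consequently all $Y_{i,\omega}$ are less than $U$, and the other digits of (5) are the intended ones. The patterns are thus obeyed and (4) holds, so the formula is satisfiable. ∎

It remains to apply a different matrix $M^\lambda$ in each team, although the teams share their coefficients and the equations must be short. We do this with one integer multiplication per team, using Kronecker substitution and a set without three-term arithmetic progressions. Related non-averaging sets were used for unary bin packing in [10].

**Lemma 10.** *For sufficiently large $q$, an instance of Matrix Filling can be transformed in polynomial time into an equivalent instance of Team Packing of size $O(q)$ and length $O(q^{1.8})$.*

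*Proof.* Number the $2b$ axis-parallel lines of $\Pi$ by $\ell=1,\dots,2b$, and let $\ell(0),\dots,\ell(b-1)$ be the points of line $\ell$. Put $M^\lambda_{\ell,e,a}=M^\lambda_{\ell(e),\ell(a)}$, except that each diagonal entry is kept for only one of its two lines and replaced by $0$ for the other. Then, for every vector $u$ indexed by $\Pi$,
$$(M^\lambda u)_p=\sum_{(\ell,e):\,\ell(e)=p}\ \sum_aM^\lambda_{\ell,e,a}u_{\ell(a)} .\tag{6}$$

Let $\theta_1<\dots<\theta_{2b}$ be the first $2b$ nonnegative integers whose ternary digits are all $0$ or $1$. Then $\theta_{2b}=O(b^{\log3})$, and $\theta_{\ell'}+\theta_{\ell''}=2\theta_\ell$ holds only if $\ell'=\ell''=\ell$. Put
$$\beta=2qW^2,\qquad Q=\beta^b,\qquad T=4b(\theta_{2b}+1),\qquad K=Q^T .$$
Also put $t_0=-1$, $t_\ell=b-1+4b\theta_\ell$ for $\ell\in[2b]$, and $t_{2b+1}=T$. Note that
$$\log K=O(b^{2+\log3}\log q)=O(q^{1.8}).$$

There are $m=2q$ teams, one for each slice, with $K$ members each. To *reserve* a good for some teams, we put it in a conflict set with all other teams. To give a good *cap* $C$ means to give it supply $mC$. As before, the name of a good also denotes the number of copies that a team takes.

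**Checking one slice.** Include the gadget of Lemma 5 for the set $D$ with $\tau=1$, indexing its goods $y_p$ by $p\in\Pi$. Add the following goods:

- $u_p$, $\bar u_p$, and $v_{\ell,e}$, each with cap $W$;
- $z_\lambda$ for each slice $\lambda$, with cap $K$, reserved for team $\lambda$;
- $g_i$ and $\bar g_i$ for $0\le i\le2b$, with cap $Q^{t_{i+1}-t_i-1}$.

Define the constants
$$\gamma_\lambda=\sum_{\ell,e,a}M^\lambda_{\ell,e,a}\,\beta^eQ^{b-1-a+2b\theta_\ell}.$$
Team $\lambda$ has to satisfy the following equations, in which only the constant terms $c^\lambda_p$ depend on the team:
$$u_p+\bar u_p=U-1,\qquad g_i+\bar g_i=Q^{t_{i+1}-t_i-1}-1,\tag{7}$$
$$y_p=c^\lambda_p+\sum_{(\ell,e):\,\ell(e)=p}v_{\ell,e},\tag{8}$$
$$\sum_{\lambda'}z_{\lambda'}=\sum_{\ell,a}u_{\ell(a)}Q^{a+2b\theta_\ell},\tag{9}$$
$$\sum_{\lambda'}\gamma_{\lambda'}z_{\lambda'}=\sum_{\ell,e}v_{\ell,e}\,\beta^eQ^{t_\ell}+\sum_ig_iQ^{t_i+1}.\tag{10}$$

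By the reservations and (9), the left side of (10) is the sum of the terms
$$M^\lambda_{\ell,e,a}\,u_{\ell'(a')}\ \beta^e\,Q^{\,b-1-a+a'+2b(\theta_\ell+\theta_{\ell'})}.$$
The total exponent of $\beta$ in such a term determines $e$, $a'-a$, and $\theta_\ell+\theta_{\ell'}$. Thus at most $2q$ terms share an exponent, one for each pair $(\ell,a)$. Each has a coefficient below $W^2$, so there are no carries in base $\beta$, and the sum is less than $Q^T$. By the choice of the numbers $\theta_\ell$, the digit belonging to $\beta^eQ^{t_\ell}$ is exactly $\sum_aM^\lambda_{\ell,e,a}u_{\ell(a)}$.

Now consider the right side of (10). Equation (8) and $y_p\in D$ give $v_{\ell,e}<W\le\beta$. By (7), each $g_i$ occupies only the base-$Q$ positions strictly between $t_i$ and $t_{i+1}$. Comparing digits therefore gives
$$v_{\ell,e}=\sum_aM^\lambda_{\ell,e,a}u_{\ell(a)} .$$
By (6) and (8), the team's vector $u$ satisfies $M^\lambda u+c^\lambda=y\in D^\Pi$.

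Conversely, let $u\in\{0,\dots,U-1\}^\Pi$ satisfy $M^\lambda u+c^\lambda\in D^\Pi$. Define $z_\lambda$ by (9), and read the values $v_{\ell,e}$ and $g_i$ off the digits of $\gamma_\lambda z_\lambda$. This extends to a solution of (7)–(10) within the caps.

**Making the slices agree.** Write row indices as $(I,i)$ and column indices as $(J,j)$, where $I,i,J,j\in\{0,\dots,b-1\}$. Add the following goods:

- $h_{i,J}$ with cap $Q^b$, reserved for the row teams $(\cdot,i)$;
- $h'_{j,I}$ with cap $Q^b$, reserved for the column teams $(\cdot,j)$;
- a mandatory good $w_{I,J}$ with supply $bQ^b$, reserved for the row teams $(I,\cdot)$ and the column teams $(J,\cdot)$.

For every $J$, the row teams must satisfy
$$\sum_ih_{i,J}=\sum_ju_{(J,j)}Q^j,\qquad\sum_Iw_{I,J}=\sum_i\beta^ih_{i,J}.\tag{11}$$
For every $I$, the column teams must satisfy
$$\sum_jh'_{j,I}=\sum_iu_{(I,i)}\beta^i,\qquad\sum_Jw_{I,J}=Q^b-\sum_jQ^jh'_{j,I}.\tag{12}$$

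Each of these $4b$ equations has to be switched off for the other teams. Write it as $\sum_\nu E_\nu x_\nu=f$, where $\nu$ ranges over the goods, and put $C=\sum_\nu|E_\nu|n_\nu$. Add a slack good with coefficient $1$ and cap $2C$, reserved for the exempt teams, and give these teams the right-hand side $C$. They can then always satisfy the equation. Here $2C=Q^{O(b)}\le K$, because $T\ge8b^2$.

Fix $I$ and $J$, and consider the matrix entry in row $(I,i)$ and column $(J,j)$. Let $a_{ij}$ be its value according to the row team, and $a'_{ij}$ its value according to the column team. By (11) and (12), the total number of copies of $w_{I,J}$ taken is
$$bQ^b+\sum_{i,j}(a_{ij}-a'_{ij})\beta^{i+bj}.$$
Since $|a_{ij}-a'_{ij}|<\beta$, this equals the supply if and only if $a_{ij}=a'_{ij}$ for all $i$ and $j$.

Thus every solution of the packing instance describes a single matrix that solves Matrix Filling. Conversely, such a matrix gives counts that satisfy all equations and supplies. Outside the gadget, these counts lie between $0$ and $K$, and the only conflicts are reservations. The counts can therefore be realized by the members.

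**Size and length.** There are $O(q)$ teams, goods, and conflict sets. Equations (9) and (10) each have length $O(\log K)$. The equations (7) and (8) and those of the gadget have total length $O(\log K+q\log q)$, because the differences $t_{i+1}-t_i$ sum to $T+1$. Each of the $4b$ equations (11) and (12) has length $O(b^2\log q)$. The total length is $O(q^{1.8})$. ∎

*Proof of Theorem 7.* Formulas of bounded size can be solved directly. Otherwise, apply Lemmas 9, 10, and 4 in this order, and set $\delta=n-s$. The graph has height two and $O(q)$ modules. Its size and the time needed to build it are $2^{O(q^{1.8})}$. Since $q^2=\Theta(N2^{\log^*N}/\log N)=O(N)$, the stated bounds follow. ∎

**Corollary 11.** *Suppose that CG Min-Max Dissatisfaction can be solved in time $2^{f(d)}n^{O(1)}$ on graphs of height two, with the number of agents being part of the input. Then 3-SAT with $N$ clauses can be solved in time*

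1. *$2^{O(N^{1-\eta})}$ with $\eta=\min\{\varepsilon/2,\ 1/10\}$, if $f(d)=O(d^{2-\varepsilon})$ for some $\varepsilon>0$;*
2. *$2^{O(N2^{\log^*N}/(\log N)^c)}$, if $f(d)=O(d^2(\log d)^{1-c})$ for some $c>0$;*
3. *$2^{o(N)}$, if $f(d)=o(d^2\log d/2^{\log^*d})$.*

*Proof.* Run the algorithm on the instance of Theorem 7. The total time is $2^{f(d)+O(N^{0.9})}$, where $d^2=O(N2^{\log^*N}/\log N)$. The first two claims follow by substitution.

For the third claim, $f(d)=o(N)$ is immediate if $d<N^{1/3}$. Otherwise $\log^*d\ge\log^*N-1$ for large $N$. Then $d^2\log d/2^{\log^*d}=O(N)$, and again $f(d)=o(N)$. ∎

## 6 Conclusions

For preference graphs with $d$ independent set modules, optimal allocations need $\Theta(d^2\log d)$ bundle types in the worst case, and they can be found in time $2^{O(d^2\log d)}n^{O(1)}$. The power $d^2$ in this exponent cannot be lowered unless 3-SAT has a $2^{O(N^{1-\eta})}$ algorithm for some $\eta>0$. Finer improvements transfer to 3-SAT as described in Corollary 11.

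The reduction does not match the algorithm exactly, since it loses a factor $2^{\log^*N}$ in the exponent. This loss arises only in Lemma 8. It would disappear if $(r,L)$-selectors with $L=O(r)$ could be constructed, and we do not know whether they exist. In the other direction, it would be interesting to know whether logarithmic savings for 3-SAT, such as those announced in [18], carry over to the allocation problem.

Finally, the instances of Theorem 7 have a number of agents that is exponential in a power of $d$. We leave open the best running time when the number of agents is polynomial in $d$.
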